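# Approximation of arbitrary probabilities using a quantum neuron with a single barrier

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A photon travels along a planar waveguide, one wall of which is pierced by slits. Behind this wall lies a stratified medium whose refractive index is the input. We prove, for the exact Helmholtz equation, that a choice of slits makes the transmission probability uniformly close to any continuous function of the input with values in $[0,1]$. No normalizing factor is used, and the input may be any number of slabs or an arbitrary index profile. More generally, the device approximates every continuous family of lossless reciprocal transfer matrices, up to one phase shift at each end of the waveguide. In contrast, if the photon meets each input only once, the best efficiency for a typical Boolean function of $d$ variables is of order $2^{-\lfloor d/2\rfloor}$. The method also shows that an ordinary stack of dielectric plates is a universal approximator.

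## I. Introduction

A linear wave system depends nonlinearly on its material parameters, and this dependence can be used for computation. A.A. Ezhov, A.G. Khromov and G.P. Berman [1] proposed a *quantum neuron* in which the inputs are the refractive indexes of parallel slabs and the weights are the positions of slits. The probability of detecting a photon was to serve as the probability that the input belongs to a given class. They proved universality for a simplified model whose paths have independent lengths and can be repeated at will. That model does not conserve probability: it also approximates functions larger than 1.

The same principle is now studied under the name of *structural nonlinearity* [2–4]. The closest theoretical results are of three kinds.

1. *Sums with unrestricted coefficients.* B. Savinson et al. [5] found a universality criterion for such sums, and M.S.S. Rahman et al. [6,7] established the universality of diffractive processors. The target is reproduced after a rescaling of the output, so the detection probability itself may be very small.
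2. *Circuits of ideal elements.* These include the one-qubit approximator of A. Pérez-Salinas et al. [8] and, for one variable, coupled resonators [2], two-mode interferometers [9] and $SU(1,1)$ circuits [10]. Such models can conserve probability. However, they postulate gates that do not feel the input, together with many gates into which the input is written in a prescribed way.
3. *Design for the wave equation itself.* Examples are coatings with a prescribed dependence on frequency [11] and waveguide mode converters at fixed material parameters [12].

These results leave the original physical question open. Can the *actual probability* of detecting a photon in a passive system of slits be an arbitrary function of many refractive indexes?

Here we show that it can, and that *one barrier* is enough (Theorem 2 and its Corollary). The wavelength and all thicknesses are fixed in advance, and only the slits are trained. All reflections, evanescent waves and radiation losses are included. The input may even be an arbitrary index profile. A function of the profile is then a uniform limit of transmission probabilities if and only if it is weakly continuous and takes values in $[0,1]$.

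The main difficulty is that the medium only supplies delays, which cannot be undone. Interference of delayed waves gives an arbitrary amplitude, but only a very weak one, and the accumulated phase prevents copies of it from adding up. We overcome this by a chirp, which turns the weak amplitude into a probability of order one whatever that phase is. The proof borrows the Landau–Zener formula [13,14], the Borg–Marchenko theorem [15], the cones of geometric control theory [16], and an argument from the control of quantum ensembles [17].

The sign ■ marks the end of a proof.

## II. Single-pass model

We first show why normalization matters. Suppose that the photon crosses the $d$ inputs once, in order, and is detected in one mode. Its amplitude is

$$a(\mathbf x)=\langle \mathrm{out}|\,T_d(x_d)\cdots T_1(x_1)\,|\mathrm{in}\rangle , \tag{1}$$

where the vectors and matrices have arbitrary dimensions and norms at most 1. The models of [1] and [6] have this form once their elements are required to be passive.

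For a Boolean function $f$, let $\eta(f)$ be the supremum of the efficiencies $\eta$ for which some amplitude (1) satisfies $\big||a(\mathbf x)|^2-\eta f(\mathbf x)\big|\le\eta/3$ on $\{0,1\}^d$. The following estimate adapts the factorization argument of [18] to measurements without phase.

***Theorem 1***: There are constants $c,C>0$ such that
$$c\,2^{-\lfloor d/2\rfloor}\le\eta(f)\le C\,2^{-\lfloor d/2\rfloor}$$
for a fraction of all Boolean functions that tends to 1 as $d\to\infty$.

***Proof***: Put $m=\lfloor d/2\rfloor$, $N_1=2^m$ and $N_2=2^{d-m}$. Take $f$ at random and let $\sigma=2f-1$. A random sign matrix with both sides at most $N$ has norm $O(\sqrt N)$, in the mean and with probability tending to 1 [19].

Cutting (1) after $m$ factors represents $a$ as an $N_1\times N_2$ matrix of inner products of vectors of norm at most 1. Let $Z$ be the supremum of $\sum\sigma(\mathbf x)|a(\mathbf x)|$ over all such matrices. The vector contraction inequality [20], applied to the modulus, gives
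$$\mathbb E Z\le\sqrt2\;\mathbb E\sup_a\sum(\sigma'\,\mathrm{Re}\,a+\sigma''\,\mathrm{Im}\,a),$$
where $\sigma'$ and $\sigma''$ are independent sign matrices. Since $|\sum\sigma'a|\le\|\sigma'\|\sqrt{N_1N_2}$, we get $\mathbb EZ=O(2^d/\sqrt{N_1})$.

Changing one sign changes $Z$ by at most 2. By the bounded differences inequality [19], $Z\le\mathbb EZ+2^d/\sqrt{N_1}$ with probability at least $1-e^{-N_2/2}$. On the other hand, a typical $f$ is nearly balanced, and $(\sqrt{2/3}-\sqrt{1/3})/2>0.1$. So efficiency $\eta$ forces $Z\ge0.1\sqrt\eta\,2^d$. This proves the upper bound.

For the lower bound, let the first $m$ factors prepare the basis vector $|x_1\dots x_m\rangle$. Let $T_{m+1}(x_{m+1})$ be the $2^{d-m-1}\times2^m$ matrix of the values of $\sigma$ at the given $x_{m+1}$, divided by $C_0\sqrt{N_1}$. For a large constant $C_0$ and typical $f$ it is a contraction. Let the remaining factors project on $|x_{m+2}\dots x_d\rangle$. The amplitude is $\sigma/(C_0\sqrt{N_1})$. Interference with equal weights with a path of constant amplitude $1/(C_0\sqrt{N_1})$ gives $f/(C_0\sqrt{N_1})$. ■

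Thus an efficient universal neuron with a one-mode detector must let the photon return to its inputs.

## III. Single-barrier multiple-slit model

In the plane $(y,z)$, let the strip $-h<z<0$ be a waveguide with refractive index $n_g$. Its lower wall is a perfect mirror. Its upper wall is a perfectly reflecting barrier with a set of slits $\Gamma$, a finite union of bounded intervals with disjoint closures. Above the barrier the index is $n(z)$ for $0<z<H$, and a constant $n_s$ for $z>H$. The field has locally finite energy, is outgoing as $z\to+\infty$, and satisfies

$$u_{yy}+u_{zz}+k^2n^2u=0,\qquad u=0\ \text{ on the mirror and on the barrier outside }\Gamma. \tag{2}$$

This is Maxwell's system for light polarized along the slits. It is also a stationary Schrödinger equation.

The *input* is $q(z)=k^2(n_s^2-n(z)^2)$. It ranges over the set $E$ of all measurable functions on $(0,H)$ with $0\le q\le q_{\max}$. We give $E$ the weak-* topology, in which convergence means convergence of the integrals over all subintervals. Then $E$ is compact, convex and metrizable. For media made of $d$ fixed slabs this is the usual topology on $(n_1,\dots,n_d)$.

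Put $\kappa=kn_s$ and $\beta_p=\sqrt{k^2n_g^2-(p\pi/h)^2}$. We fix all parameters except $\Gamma$, and assume that

(i) $K\pi<kn_gh<(K+1)\pi$, so that the waveguide has $K\ge1$ modes;

(ii) $\beta_1>\kappa$;

(iii) $\beta_1,\dots,\beta_K$ are linearly independent over the rationals.

Condition (iii) is automatic for $K=1$, and in general it excludes only countably many $h$. The thickness $H$ is arbitrary. For example, inputs $1\le n(z)\le5/3$ are allowed with $n_s=5/3$, $n_g=5/2$ and $h$ equal to $0.3$ vacuum wavelengths.

Far from the slits, the field in the waveguide is
$$\sum_{p=1}^K(\alpha_p^+e^{i\beta_py}+\alpha_p^-e^{-i\beta_py})\chi_p(z),\qquad \chi_p(z)=-(h\beta_p)^{-1/2}\sin(p\pi z/h).$$
Let $\alpha_L,\alpha_R\in\mathbf C^{2K}$ be the amplitudes $(\alpha^+,\alpha^-)$ on the left and on the right. The scattering matrix $S$ maps $\alpha_{\rm in}=(\alpha_L^+,\alpha_R^-)$ to $\alpha_{\rm out}=(\alpha_R^+,\alpha_L^-)$. The squared moduli of its entries are the transition probabilities of the photon.

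If the block $S_{--}$ is invertible for all $q$, then $\alpha_R=M_\Gamma(q)\alpha_L$, and we call $M_\Gamma$ the *transfer matrix*. The correspondence between $S$ and $M$ is a homeomorphism between matrices with invertible lower right blocks.

Let $J=\mathrm{diag}(I_K,-I_K)$. The transfer matrices of lossless reciprocal scatterers form the connected group
$$G=\left\{M=\begin{pmatrix}P&Q\\ \bar Q&\bar P\end{pmatrix}:\ M^*JM=J\right\}\cong Sp(2K,\mathbf R).$$
Its Lie algebra consists of the matrices of the same block form with $P^*=-P$ and $Q^T=Q$. For unitary $U$ and complex symmetric $g$ we write
$$[U]=\begin{pmatrix}U&0\\0&\bar U\end{pmatrix},\qquad X(g)=\begin{pmatrix}0&g\\ \bar g&0\end{pmatrix},\qquad Z_p=\begin{pmatrix}e_{pp}&0\\0&-e_{pp}\end{pmatrix},$$
where $e_{pp'}$ are the matrix units. Let $\mathbb T$ be the torus of all $[U]$ with $U$ diagonal. Every $M\in G$ has a polar decomposition $M=[U]e^{X(g)}$, which depends continuously on $M$, and $\|M\|=e^{\|g\|}$.

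All limits and error terms below are uniform in $q\in E$.

We begin with the response of the medium. Let $F(z,\xi)$ solve $F''=(\xi^2-\kappa^2+q)F$, with $F=e^{-\gamma z}$ for $z\ge H$. Here $\gamma=\sqrt{\xi^2-\kappa^2}$ for $|\xi|\ge\kappa$, and $\gamma=-i\sqrt{\kappa^2-\xi^2}$ otherwise. The outgoing condition means that for $z>0$ the Fourier transform of $u$ in $y$ is proportional to $F$. Define
$$r_q(\xi)=-F'(0,\xi)/F(0,\xi)-|\xi| .$$

***Lemma 1***: The function $r_q(\xi)$ is even in $\xi$ and jointly continuous, and $|r_q(\xi)|\le C/(1+|\xi|)$. It is real for $|\xi|\ge\kappa$, and $\mathrm{Im}\,r_q<0$ for $|\xi|<\kappa$. Its values for large $\xi$ determine $q$.

***Proof***: For $|\xi|<\kappa$ the quantity $\mathrm{Im}(\bar FF')$ is constant and positive. Hence $F(0)\ne0$ and $\mathrm{Im}\,r_q<0$. For $|\xi|\ge\kappa$ the function $F$ is positive and convex. For $|\xi|>\kappa$ the number $-F'(0)/F(0)$ is the minimum of $\int_0^\infty(v'^2+(\gamma^2+q)v^2)\,dz$ subject to $v(0)=1$. It therefore lies between $\gamma$ and $\sqrt{\gamma^2+q_{\max}}$, which gives the decay of $r_q$.

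If $(q_j,\xi_j)\to(q,\xi)$, the corresponding solutions are precompact in $C^1[0,H]$, and every limit solves the limiting problem. This proves continuity.

Finally, $F'(0)/F(0)$ is the Weyl function of $-d^2/dz^2+q$ on the half-line at the energy $\kappa^2-\xi^2$. It is analytic off $[0,\infty)$, so its values for large $\xi$ determine it. The Borg–Marchenko theorem [15] states that the Weyl function determines the potential almost everywhere. ■

In particular, $q\mapsto r_q$ is a continuous map from $E$ to $C_0(\mathbf R)$, the space of continuous functions vanishing at infinity.

Next we reduce (2) to an equation on the slits. The trace $\varphi(y)=u(y,0)$ belongs to $H^{1/2}(\mathbf R)$ and vanishes outside $\Gamma$. We write $m(D)$ for the Fourier multiplier with symbol $m(\xi)$. Put $c_p=-\chi_p'(0)>0$ and
$$(b\alpha)(y)=\sum_pc_p(\alpha_p^+e^{i\beta_py}+\alpha_p^-e^{-i\beta_py}),\qquad (b^*\varphi)_p^\pm=c_p\int e^{\mp i\beta_py}\varphi\,dy .$$
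The coefficient $u_p(y)$ of $\chi_p$ in $u$ satisfies $u_p''+\beta_p^2u_p=-2\beta_pc_p\varphi$. So the slits radiate the wave $ic_p\,e^{i\beta_p|y|}*\varphi$ into mode $p$.

Just below the barrier, the derivative $u_z$ of the incident field is $-b\alpha_{\rm in}$. That of the radiated field is obtained from $\varphi$ by the symbol
$$\gamma_g\coth(\gamma_gh)=|\xi|+\rho(\xi)-\sum_{p=1}^K\frac{2\beta_pc_p^2}{\xi^2-\beta_p^2-i0},\qquad\gamma_g^2=\xi^2-k^2n_g^2 .$$
Here $\rho\in C_0(\mathbf R)$ is real and even, and the $p$-th pole term has the kernel $-ic_p^2e^{i\beta_p|y|}$. Just above the barrier, $u_z=-(|D|+r_q(D))\varphi$. Equating the two derivatives on $\Gamma$ gives

$$A\varphi:=\Big(B+r_q(D)-\tfrac i2bb^*\Big)\varphi=b\alpha_{\rm in}\ \text{ on }\Gamma,\qquad\alpha_{\rm out}=\alpha_{\rm in}+ib^*\varphi, \tag{3}$$

where the operator
$$B\varphi=2|D|\varphi+\rho(D)\varphi+\sum_pc_p^2\sin(\beta_p|y|)*\varphi$$
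is real, symmetric and independent of $q$.

On our space of traces $2|D|$ is coercive, and the other terms are bounded in $L^2(\Gamma)$. So $A$ is Fredholm of index zero from this space to its dual. Moreover,

$$\mathrm{Im}\langle\varphi,A\varphi\rangle=\frac1{2\pi}\int\mathrm{Im}\,r_q\,|\hat\varphi|^2d\xi-\tfrac12|b^*\varphi|^2 . \tag{4}$$

If $A\varphi=0$, then the entire function $\hat\varphi$ vanishes on $(-\kappa,\kappa)$, and $\varphi=0$. Hence $S=I+ib^*A^{-1}b$ exists and is continuous on $E$. It is a contraction, because (3) and (4) give $|\alpha_{\rm out}|^2-|\alpha_{\rm in}|^2=\pi^{-1}\int\mathrm{Im}\,r_q|\hat\varphi|^2d\xi$.

Let $\mathcal S$ be the uniform closure of the set of all transfer matrices $M_\Gamma$, regarded as functions on $E$. The empty set of slits gives $I\in\mathcal S$.

***Lemma 2***: The set $\mathcal S$ is closed under multiplication and under conjugation by $\mathbb T$.

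***Proof***: A translation of $\Gamma$ by $L$ conjugates $M_\Gamma$ by $[\mathrm{diag}(e^{i\beta_pL})]$. By (iii) and Kronecker's theorem, these matrices are dense in $\mathbb T$.

Let $\Gamma_1$ and $\Gamma_2$ have transfer matrices $M_1$ and $M_2$. Take $\Gamma=\Gamma_1\cup(\Gamma_2+L)$, with $L\to\infty$ along a sequence on which all $e^{i\beta_pL}\to1$. Identify a trace on $\Gamma$ with a pair of traces $\varphi_j$ on $\Gamma_j$. The diagonal blocks of $A$ do not depend on $L$.

In the off-diagonal blocks, the contribution of $|D|$ tends to zero in norm, since its kernel away from the origin is $-1/(\pi y^2)$. The same holds for $(\rho+r_q)(D)$. Indeed, these symbols form a compact subset of $C_0(\mathbf R)$, so they are uniformly approximated by finitely many smooth symbols of compact support, whose kernels decay. Only the kernel $-i\sum c_p^2e^{i\beta_p(y_2-y_1)}$, with $y_j\in\Gamma_j$, remains.

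The limiting operator is Fredholm of index zero. It satisfies (4) with $|\hat\varphi_1|^2+|\hat\varphi_2|^2$ in place of $|\hat\varphi|^2$, so it is invertible. Since $E$ is compact, the inverses and the scattering matrices converge uniformly.

The limiting equations are the equations (3) for $\Gamma_1$ and for $\Gamma_2$ separately, with the amplitude
$$\big(\alpha_L^++i(b^*\varphi_1)^+,\ \alpha_R^-+i(b^*\varphi_2)^-\big)$$
between the two systems. Hence $\alpha_R=M_2M_1\alpha_L$ in the limit. In particular, $\alpha_L=0$ implies $\alpha_R=0$, so the limiting block $S_{--}$ is invertible. Therefore $M_\Gamma\to M_2M_1$. ■

***Lemma 3***: Let $w\ge0$ be continuous, with compact support and $\int w=1$. There are sets of slits and numbers $\delta\to+0$ such that

$$M_\Gamma=M_0\big(I-i\delta^2J\,b^*w\,r_q(D)\,w\,b+o(\delta^2)\big),\qquad M_0=I+i\delta J\,b^*wb+o(\delta), \tag{5}$$

where $M_0\in G$ does not depend on $q$.

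***Proof***: Let $a\to0$. Take $N=\lceil\ln^2a\rceil$ slits of half-width $a$, with centers $y_l$ such that $\int_{-\infty}^{y_l}w=(l-\frac12)/N$. Then $|y_l-y_{l'}|\ge c|l-l'|/N$. Put $\delta=\pi a^2N/4$.

Fix $v=b\alpha$, and consider either of the equations $B\varphi=v$ and $(B+r_q(D))\varphi=v$ on $\Gamma$. We claim that it is uniquely solvable for small $a$, and that

$$\zeta:=\varphi/\delta\to wv\quad\text{in }H^{-1/2}(\mathbf R). \tag{6}$$

Write $\varphi(y_l+at)=a\psi_l(t)$ for $|t|<1$, and divide the sesquilinear form of the operator by $a^2$. The action of $2|D|$ within the slits becomes $\sum_l\langle\psi_l',2|D|\psi_l\rangle$, where $\psi'$ is the test function. Its action between different slits has norm $O(a^2N^2)$. The other terms have norm $O(a)$, since they are bounded in $L^2$ of a fixed interval and $\|\varphi\|_2^2=a^3\sum\|\psi_l\|_2^2$.

So the equation is an $O(a)$ perturbation of $N$ uncoupled coercive equations. The function $\psi_*=\frac12\sqrt{1-t^2}$ solves $2|D|\psi_*=1$ on $(-1,1)$, and $\int\psi_*=\pi/4$. It follows that
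$$\sum_l\|\psi_l-v(y_l)\psi_*\|_2^2=O(a^2N)=o(1).$$
Thus on the $l$-th slit $\int\zeta=(v(y_l)+o(1))/N$ and $\int|\zeta|\le C/N$. Also $\|\zeta\|_2^2\le C/(aN)$. In particular, $\hat\zeta\to\widehat{wv}$ uniformly on bounded sets.

It remains to estimate high frequencies. For $1\le\lambda\le1/a$, the integral of $|\zeta|$ over an interval of length $1/\lambda$ is at most $C(1/\lambda+1/N)$. So the moving average of $\zeta$ over such intervals has $L^1$ norm at most $C$ and supremum at most $C(1+\lambda/N)$. The symbol of this averaging is bounded away from zero for $|\xi|\le2\lambda$. By Plancherel's theorem,
$$\int_{\lambda\le|\xi|\le2\lambda}|\hat\zeta|^2\frac{d\xi}{|\xi|}\le C\Big(\frac1\lambda+\frac1N\Big).$$
The region $|\xi|>1/a$ contributes at most $Ca\|\zeta\|_2^2\le C/N$. Summing over dyadic $\lambda$, we bound the integral over $|\xi|>R$ by $C(1/R+|\ln a|/N)$. This proves (6).

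Put $\mathcal N_0=b^*B^{-1}b$ and $\mathcal N=b^*(B+r_q(D))^{-1}b$, with the inverses taken on $\Gamma$. By Lemma 1, $r_q(D)$ is bounded from $H^{-1/2}$ to $H^{1/2}$. The resolvent identity and (6) give
$$\mathcal N_0=\delta\,b^*wb+o(\delta),\qquad\mathcal N-\mathcal N_0=-\delta^2\,b^*w\,r_q(D)\,wb+o(\delta^2).$$
Equations (3) can be rewritten as $(B+r_q(D))\varphi=b(\alpha_L+\alpha_R)/2$ and $\alpha_R-\alpha_L=iJb^*\varphi$. Therefore
$$M_\Gamma=(I-\tfrac i2J\mathcal N)^{-1}(I+\tfrac i2J\mathcal N).$$
Define $M_0$ by the same formula with $\mathcal N_0$. Since $B$ is real and symmetric, $iJ\mathcal N_0$ belongs to the Lie algebra of $G$, so $M_0\in G$. Expansion gives (5). ■

For a uniformly closed semigroup of matrix functions, define its *cone* $\mathcal W$ as the set of all $Y$ such that $e^{tY}$ belongs to the semigroup for every $t\ge0$. We need two standard facts [16].

(a) If the semigroup contains $I+t_jY+o(t_j)$ with $t_j\to+0$, then $Y\in\mathcal W$, as one sees by taking powers. Consequently $\mathcal W$ is a closed convex cone, and $\mathcal W\cap(-\mathcal W)$ is closed under commutators.

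(b) If the orbit of $Y$ under conjugation by $\mathbb T$ lies in $\mathcal W$ and has mean zero, then its real span lies in $\mathcal W$. Indeed, every continuous real functional that is nonnegative on $\mathcal W$ vanishes on the orbit, and the Hahn–Banach theorem applies.

***Lemma 4***: The semigroup $\mathcal S$ contains all constants from $G$. There is a family $\mathcal F$ of continuous real functions, separating the points of $E$, such that $e^{it\theta Z_p}\in\mathcal S$ for all $\theta\in\mathcal F$, all $p$ and all $t\ge0$.

***Proof***: Let $\mathcal W$ be the cone of $\mathcal S$. Averaging over $\mathbb T$ shows that $\mathcal W$ contains the diagonal part of each of its elements.

By (5), $iJb^*wb\in\mathcal W$. Concentrating $w$ at the origin, we obtain an element $Y_0\in\mathcal W$ with blocks $P_{pp'}=Q_{pp'}=ic_pc_{p'}$. Let $Y_1$ be its diagonal part. The matrices $e^{tY_1}$ lie in $\mathbb T$, so they return arbitrarily close to $I$ for large $t$. Hence $-Y_1\in\mathcal W$. By (b), $\mathcal W$ contains the span of the orbit of $Y_0-Y_1$.

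The torus acts on the entries $P_{pp'}$ with $p<p'$, and $Q_{pp'}$ with $p\le p'$, by nontrivial characters, no two of which are equal or conjugate. All these entries of $Y_0$ are nonzero. So the span contains every element of the Lie algebra with zero diagonal. The commutator of $X(e_{pp})$ and $X(ie_{pp})$ is a nonzero real multiple of $iZ_p$. Thus $\mathcal W$ contains the whole Lie algebra, and $G\subset\mathcal S$.

We can now cancel $M_0$ in (5), which gives $-iJb^*w\,r_q(D)\,wb\in\mathcal W$. As $\mathcal W$ is a cone, the normalization of $w$ no longer matters. The diagonal part of this element is $-i\sum_p\tau_pZ_p$, where
$$\tau_p(q)=\frac{c_p^2}{2\pi}\int r_q(\xi)\,|\hat w(\xi-\beta_p)|^2d\xi .$$
Conjugate it by the constant $e^{X(se_{11})}$, with $s$ real, and take the diagonal part again. This multiplies $\tau_1$ by $\cosh2s$ and preserves the other $\tau_p$. Dividing by $\cosh2s$ and letting $s\to\infty$, we get $-i\tau_1Z_1\in\mathcal W$.

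Take $w(y)=R^{-1/2}w_0(y/R)(1+\cos\omega y)$, with a fixed bump $w_0\ge0$ and $\omega\ge2\beta_1$. As $R\to\infty$, the measure $|\hat w|^2d\xi$ concentrates at $0$, $\omega$ and $-\omega$, with masses in the ratio $4:1:1$. Hence $i\theta_\omega Z_1\in\mathcal W$, where
$$\theta_\omega(q)=-4r_q(\beta_1)-r_q(\omega+\beta_1)-r_q(\omega-\beta_1).$$
By (ii) and Lemma 1 this function is *real*, so radiation losses have disappeared in the limit. Constant permutations of the modes replace $Z_1$ by any $Z_p$.

Suppose that $\theta_\omega(q)=\theta_\omega(q')$ for all $\omega\ge2\beta_1$, and put $\Delta=r_q-r_{q'}$. Letting $\omega\to\infty$ gives $\Delta(\beta_1)=0$. Then $\Delta(\xi+2\beta_1)=-\Delta(\xi)$ for $\xi\ge\beta_1$. Since $\Delta$ tends to zero, it vanishes on this half-line, and $q=q'$ by Lemma 1. So we can take $\mathcal F=\{\theta_\omega\}$. ■

## IV. Chirped waveguide model

From now on we use only that $E$ is compact and convex, and that $\mathcal S$ is a closed semigroup with the properties stated in Lemma 4.

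First we construct systems without reflection. This step is a version of the arguments in [8,17].

***Lemma 5***: For every continuous $U:E\to U(K)$ and every $\varepsilon>0$, there is a continuous real function $\Phi$ such that $e^{i\Phi J}[U]=[U]e^{i\Phi J}$ is within $\varepsilon$ of an element of $\mathcal S$.

***Proof***: Let $\mathcal U$ be the closure of the set of functions $e^{i\Phi}V$, where $\Phi$ is continuous and real, $V$ is unitary, and $[V]\in\mathcal S$. It is a semigroup, and we must show that $U\in\mathcal U$.

It contains the constants and the functions $\exp(it\theta e_{pp})$ for $\theta\in\mathcal F$ and $t\ge0$. Negative $t$ is also allowed, because
$$\exp(-it\theta e_{pp})=e^{-it\theta}\prod_{p'\ne p}\exp(it\theta e_{p'p'}).$$
Hence $\mathcal U$ contains $\exp(i\theta e_{pp})$ for every $\theta$ in the real span of $\mathcal F$ and $1$. Conjugating constant generators by these functions, we see that the cone of $\mathcal U$ contains $\pm(e^{i\theta}e_{pp'}-e^{-i\theta}e_{p'p})$ for $p\ne p'$.

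By the Stone–Weierstrass theorem, the cone contains every continuous anti-Hermitian function with zero diagonal. Commutators give the traceless diagonal ones, and the scalar ones are present by definition. Since $E$ is convex, $U$ is homotopic to a constant. It is therefore a finite product of exponentials of continuous anti-Hermitian functions. ■

Next we construct a weak reflector with an arbitrary amplitude. Only forward delays may be used, and their total must stay small.

***Lemma 6***: Let $g_0$ be a continuous function from $E$ to the symmetric $K\times K$ matrices, and let $\varepsilon>0$. There are a function $g$ of the same kind with $\|g-g_0\|<\varepsilon$, a continuous real function $\Theta$ with $|\Theta|\le1/4$, and $G$-valued elements of $\mathcal S$ of the form

$$e^{i\Theta J}C_\mu,\qquad C_\mu=I+\mu X(g)+O(\mu^2)\quad(\mu\to+0). \tag{7}$$

***Proof***: By the Stone–Weierstrass theorem we may assume that $g_0$ is a polynomial in $\theta=(\theta_1,\dots,\theta_d)$, with $\theta_j\in\mathcal F$ and with symmetric matrix coefficients. Let $m$ be its degree, and let $N$ be the number of monomials of degree at most $m$.

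Choose vectors $0<\ell_1<\dots<\ell_N$ in $\mathbf R^d$, the inequalities holding in each coordinate, such that the square matrix $(\ell_l^{\,\nu})_{l\le N,\,|\nu|\le m}$ is invertible. This is possible because such chains form a nonempty open set and the determinant is a nonzero polynomial.

For each multi-index $\nu$ with $|\nu|\le m$ there are then numbers $a_l$ such that $\sum_la_l\ell_l^{\,\nu'}$ equals $\nu!$ for $\nu'=\nu$, and vanishes for the other $|\nu'|\le m$. Taylor's formula gives
$$(-2i\tau)^{-|\nu|}\sum_la_le^{-2i\tau\ell_l\cdot\theta}=\theta^\nu+O(\tau).$$
Fix a small $\tau>0$, and put $\Theta_l=\tau\ell_l\cdot\theta$, $\Theta_0=0$ and $\Theta=\Theta_N$. Then $|\Theta|\le1/4$, and $g_0$ is within $\varepsilon$ of a sum $g=\sum_lg_le^{-2i\Theta_l}$ with constant symmetric $g_l$.

Since $J=\sum Z_p$ and the vectors $\ell_l$ increase, each $e^{i(\Theta_l-\Theta_{l-1})J}$ belongs to $\mathcal S$. So does the product, with larger $l$ on the left,
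$$\prod_le^{\mu X(g_l)}e^{i(\Theta_l-\Theta_{l-1})J}=e^{i\Theta J}\prod_l\exp\big(\mu X(g_le^{-2i\Theta_l})\big).$$
It has the form (7). ■

The phase $\Theta$ depends on the input and stays fixed as $\mu\to0$. Periodic repetition of (7) therefore builds up a reflection only for a thin set of resonant inputs. We instead insert constant phases that change slowly along the waveguide, so that every input passes through the resonance exactly once.

Define $\lambda(s)\ge0$ by $\cosh^2\lambda(s)=e^{s^2}$. A symmetric matrix has a Takagi factorization $g=V\,\mathrm{diag}(s_p)\,V^T$, with $V$ unitary and $s_p\ge0$. Put
$$\Lambda(g)=V\,\mathrm{diag}(\lambda(s_p))\,V^T .$$
This equals $g$ multiplied on the left by the continuous positive function $\lambda(s)/s$ of $(gg^*)^{1/2}$. So $\Lambda$ is well defined and continuous. Its inverse is obtained in the same way from $\lambda^{-1}$.

***Lemma 7***: Given (7), let $\Pi_\mu\in\mathcal S$ be the product of the matrices $e^{i\pi\mu^2lJ}e^{i\Theta J}C_\mu$ over the integers $l$ with $|\pi\mu^2l|\le1/2$, with larger $l$ on the left. For every $\varepsilon>0$ and all sufficiently small $\mu$, there are continuous $U_\pm:E\to U(K)$ such that
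$$\big\|\Pi_\mu-[U_+]\,e^{X(\Lambda(g))}\,[U_-]\big\|<\varepsilon .$$

***Proof***: The factors are $W(\sigma_l)$, where $W(\sigma)=e^{i\sigma J}C_\mu$ and $\sigma_l=\pi\mu^2l+\Theta(q)$. The sequence $\sigma_l$ increases, stays in $[-3/4,3/4]$, and crosses zero. Fix a large $R$. Split the product into a central part, where $|\sigma_l|\le R\mu$, and two outer parts.

*The outer parts.* Put
$$\Omega(\sigma)=\frac{J(W-W^{-1})}{2i\sin\sigma}=I+\frac{J\big(e^{i\sigma J}(C_\mu-I)-(C_\mu^{-1}-I)e^{-i\sigma J}\big)}{2i\sin\sigma}.$$
The identity $W^*J=JW^{-1}$ shows that $\Omega$ is Hermitian and that $W^*\Omega W=\Omega$. Moreover, $\Omega=I+O(\mu/|\sigma|)$ and $\Omega'=O(\mu/\sigma^2)$. So on each outer interval $\Omega$ is within $O(1/R)$ of $I$, and its total variation is $O(1/R)$.

Each factor preserves its own positive form $\Omega(\sigma_l)$. Passing to the next form multiplies the squared length of a vector by at most $1+2\|\Omega(\sigma_{l+1})-\Omega(\sigma_l)\|$. Hence each outer product has norm $1+O(1/R)$. By the polar decomposition, it is within $O(1/R)$ of a matrix $[U]$.

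This $U$ can be chosen continuous in $q$. The outer products are discontinuous only where a cutting index changes by one, and there they change by a factor $I+O(R\mu)$. Linear interpolation between consecutive partial products makes them continuous with an error $O(R\mu)$. We take for $U$ the unitary polar factor of the upper left block.

*The central part.* Put $t=\sigma/\mu$. The step in $t$ is $\pi\mu$, and for fixed $R$ we have $W=I+\mu(itJ+X(g))+O(\mu^2)$. As $\mu\to0$, the central product therefore converges to the propagator $F_R(g)$ of the equation

$$\pi\,\frac{d\psi}{dt}=\big(itJ+X(g)\big)\psi \tag{8}$$

from $-R$ to $R$. The Takagi factorization gives $F_R(g)=[V]F_R(\mathrm{diag}(s_p))[V]^{-1}$. So (8) splits into $2\times2$ systems with a scalar $g=s\ge0$.

This is the hyperbolic form of the Landau–Zener problem [13,14]. We recall its solution for $s>0$, the case $s=0$ being trivial. Let $x=(1-i)t/\sqrt\pi$ and $\nu=-is^2/(2\pi)$. In terms of parabolic cylinder functions, one solution is
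$$\psi_1=D_\nu(x),\qquad\psi_2=(1-i)\sqrt\pi\,(\nu/s)\,D_{\nu-1}(x).$$
On the rays $\arg x=-\pi/4$ and $\arg x=3\pi/4$ we have $D_\nu(x)=x^\nu e^{-x^2/4}+O(1/|x|)$, and on the first ray $D_{\nu-1}(x)=O(1/|x|)$ [21]. These estimates are uniform for bounded $s$. Hence $|\psi_1|\to e^{-s^2/8}$ and $\psi_2\to0$ as $t\to+\infty$, while $|\psi_1|\to e^{3s^2/8}$ as $t\to-\infty$.

Let $P$ and $Q$ be the upper entries of $F_R(s)$. We have $\psi_1(-R)=\bar P\psi_1(R)-Q\psi_2(R)$ and $|P|^2-|Q|^2=1$. Thus, as $R\to\infty$,
$$|P|\to e^{s^2/2}=\cosh\lambda(s),\qquad|Q|\to\sinh\lambda(s).$$

A continuous complex function on an interval is uniformly close to one without zeros, which has a continuous argument. So for large $R$ there are continuous real functions $\phi_\pm(s)$ such that $F_R(s)$ is as close as we wish to $e^{i\phi_+J}e^{X(\lambda(s))}e^{i\phi_-J}$ for $0\le s\le\max_E\|g\|$. It follows that $F_R(g)$ is equally close to $[u_+]e^{X(\Lambda(g))}[u_-]$. Here $u_\pm=\exp i\phi_\pm\big((gg^*)^{1/2}\big)$ depend continuously on $g$.

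The matrices $F_R(g)$ remain bounded as $R\to\infty$. We choose $R$ large, then $\mu$ small, and multiply the three parts. ■

***Theorem 2***: Assume (i)–(iii). Let $M:E\to G$ be continuous, and let $\varepsilon>0$. Then there exist a finite set of slits $\Gamma$ and continuous real functions $\Phi_1,\Phi_2$ such that the transfer matrix of the exact problem (2) satisfies

$$\big\|M_\Gamma(q)-e^{i\Phi_1(q)J}\,M(q)\,e^{i\Phi_2(q)J}\big\|<\varepsilon\quad\text{for all }q\in E. \tag{9}$$

***Proof***: Write $M=[U]e^{X(g_*)}$ with continuous $U$ and $g_*$. Apply Lemma 6 to $g_0=\Lambda^{-1}(g_*)$, and then Lemma 7. We obtain an element of $\mathcal S$ as close as we wish to $[U_+]e^{X(g_*)}[U_-]$, with continuous $U_\pm$.

By Lemma 5, $\mathcal S$ has elements as close as we wish to $e^{i\Phi_1J}[UU_+^{-1}]$ and to $[U_-^{-1}]e^{i\Phi_2J}$, for suitable $\Phi_1$ and $\Phi_2$. Multiply by the first on the left and by the second on the right. The product lies in $\mathcal S$ and can be made to lie within $\varepsilon/2$ of $e^{i\Phi_1J}Me^{i\Phi_2J}$. By the definition of $\mathcal S$, it is within $\varepsilon/2$ of some $M_\Gamma$. ■

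The factors $e^{i\Phi J}$ multiply each of the four blocks of the scattering matrix by a number of modulus one. So the slit system reproduces *all* transition probabilities of the prescribed family $M$ uniformly. In particular, its radiation losses are uniformly small.

*Corollary*: For $K=1$, a function $f$ on $E$ is a uniform limit of transmission probabilities of slit systems if and only if it is continuous and $0\le f\le1$. For $K\ge2$, let $f_1,\dots,f_K\ge0$ be continuous with $\sum f_p=1$, and let $\varepsilon>0$. Then there is a slit system that transmits a photon from mode 1 into each mode $p$ with probability within $\varepsilon$ of $f_p(q)$, for all $q\in E$.

***Proof***: Necessity holds because $S$ is a continuous contraction. For $K=1$ and real $s$, the transmission probability of $e^{X(s)}$ is $\cosh^{-2}s$. Choose $s(q)\ge0$ so that this equals $\max(f,\varepsilon)$, and apply Theorem 2.

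For $K\ge2$, put $v=(\sqrt{f_1},\dots,\sqrt{f_K})^T$. The orthogonal matrix $U=2(e_1+v)(e_1+v)^T/|e_1+v|^2-I$ is continuous and maps $e_1$ to $v$. Apply Theorem 2 to $[U]$. ■

The mean of $q$ over a slab is continuous on $E$. So the Corollary covers every continuous probability $f(n_1,\dots,n_d)$ depending on the indexes of $d$ slabs of any fixed thicknesses.

The phases in (9) cannot be omitted. Consider constant profiles $q\equiv t$, and allow $\mathrm{Im}\,t<0$, which describes an absorbing medium. Then $\mathrm{Im}\,r_q<0$ for all $\xi$. By (3) and (4), the entries of $S$ are analytic and bounded by 1 in this half-plane, for every $\Gamma$. By weak-* compactness, a uniform limit of such functions on $[0,q_{\max}]$ is again the boundary value of a bounded analytic function. If it vanishes on a subinterval, it vanishes throughout. Thus the amplitudes of the neuron are not universal, although its probabilities are.

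## V. Multilayer model

The argument of Section IV also applies to a system without slits. Let light fall normally on a stack of plates in air. Each plate is made either of one reference material, with a fixed index $n_0\ne1$, or of one of $d$ input materials. The vector $(n_1,\dots,n_d)$ of the input indexes ranges over a compact box in $(0,\infty)^d$. The number, order and thicknesses of the plates, and the gaps between them, are trained.

In the variables $\frac12(u\pm u'/ik)$, a plate of thickness $t$ and index $n$ has the transfer matrix $e^{tY(n)}$, where $K=1$ and
$$Y(n)=\tfrac{ik}2(n^2+1)J+X\big(\tfrac{ik}2(n^2-1)\big).$$
Consider the closed semigroup generated by these matrices. The air gaps give the torus $\mathbb T$, so its cone contains $\pm iJ$. The cone therefore contains the off-diagonal part of $Y(n_0)$, which is nonzero. By (b), it contains the whole Lie algebra of $G$.

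Averaging $Y(n_j)$ over $\mathbb T$ shows that the cone also contains $i(n_j^2+1)J$. The functions $n_j^2+1$ separate the inputs. So both conclusions of Lemma 4 hold, and Section IV gives the following result: *the transmittance of a stack of plates at one wavelength approximates uniformly any continuous function of $(n_1,\dots,n_d)$ with values in $[0,1]$.*

## Conclusion

A single perforated barrier, described by the exact wave equation, is a universal stochastic approximator in the literal sense. One incident photon produces one sample from an approximation to any prescribed continuous conditional distribution on finitely many classes. The input is written once, into a stratified medium, and may have infinitely many components. By Theorem 1, a single passage through the inputs with a one-mode detector cannot achieve this.

Theorem 2 is an existence theorem for monochromatic light, perfect mirrors and transparent media. The construction uses many narrow slits, and we have not estimated their number. The optimal size of the device, its tolerance to absorption, and efficient methods of training remain to be determined.
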